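\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Delay barriers for decentralized inverter control in stiff power networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A grid-connected inverter acts on a local frequency measurement that is both noisy and late. We determine, in two settings, how far such inverters can reduce the frequency variance of a linearized swing network in the worst case. First we consider all linear time-invariant controllers designed from local bus parameters and a bound $\Omega$ on the natural frequencies of the network. For heterogeneous networks built from finitely many bus types, the optimal worst-bus $H_2$ cost has, as $\Omega\to\infty$, a sharp threshold at the delay $\log\Omega/(\pi\Omega)$. Below the threshold a known delay costs nothing, and a delay uncertainty $\Delta<\pi/\Omega$ is equivalent to amplifying the measurement noise by $1/\cos(\Omega\Delta/2)$. Dynamic droop control (iDroop) in series with a predictor attains this limit. Above the threshold, or if $\Delta\ge\pi/\Omega$, switching the inverters off is asymptotically optimal. Second, for identical buses and any fixed delay $\tau>0$, we construct large stiff networks on which no communication-free policy improves on zero control by more than an arbitrarily small amount. The policy may be nonlinear, time-varying and designed for that network. A centralized controller with the same delay stays within $O(\tau)$ of the delay-free optimum.
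\end{abstract}

\section{Introduction}

As synchronous machines are retired, frequency regulation passes to inverters. An inverter in grid-connected mode has to measure the frequency before it can respond, so its response carries noise and arrives with a delay. In exchange, its control law can be programmed freely. It is therefore natural to ask what the best possible law can achieve.

Jiang, Pates and Mallada \cite{jpm17} studied this question for the first order controller iDroop \cite{m16}. For identical buses they optimized the delay-free $H_2$ norm and, separately, computed the delay margin of two limiting tunings. Strong power disturbances call for a high gain, while delays call for a low one. They suggested that it may be impossible to improve both measures at once. Their analysis leaves open whether this conflict is caused by the iDroop structure, by linearity, or by decentralization itself.

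Later work extended the delay-free $H_2$ analysis to proportionally heterogeneous buses \cite{jpm21}. The plug-and-play certificates of \cite{pm17,pm19} cover heterogeneous buses and delays, but they concern stability and do not give the optimal variance. Variance limits under delay are known for particular families of linear feedback laws \cite{somarakis,ballotta}, and limits of local feedback without delay are studied in \cite{bamieh}. A waterbed constraint on the damping that a device can supply across frequencies is given in \cite{peng}. To our knowledge, the best performance under noise, disturbances and delay together has not been determined, either for general linear plug-and-play controllers or for nonlinear ones.

We prove two main results. The first (Theorem~\ref{th:tradeoff}) concerns linear time-invariant (LTI) controllers of any order. They must work on every network with natural frequencies at most $\Omega$ and for all delays in $[\tau-\Delta,\tau]$. Buses are drawn from a finite catalog, with no proportionality assumption. As $\Omega\to\infty$, the optimal worst-case cost tends to
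\begin{itemize}
\item the optimal delay-free cost with the measurement noise divided by $\cos(\Omega\Delta/2)$, if $\lim\pi\Omega\tau/\log\Omega<1$ and $\lim\Omega\Delta<\pi$;
\item the cost of zero control, if $\lim\pi\Omega\tau/\log\Omega>1$ or $\lim\Omega\Delta\ge\pi$.
\end{itemize}
In the first case the limit is attained by iDroop in series with a band-limited predictor (Theorem~\ref{th:upper}).

The second result (Theorem~\ref{th:nogo}) shows that a barrier remains when linearity is dropped and the network is known. For identical buses and any fixed $\tau>0$, the worst case over all networks of the optimal decentralized cost equals the cost of zero control. The difficulty here is that decentralized controllers can signal to each other through the plant, so that linear laws need not be optimal \cite{witsenhausen}.

Several ingredients come from other fields. It is known in optics that a causal filter can imitate a time advance on a band only with very large gain outside it \cite{macke}. Our threshold compares the exponential rate of that gain with the off-resonance noise that a network tolerates. The proof of Theorem~\ref{th:nogo} uses propagation cones in the spirit of \cite{funnel}, and the Fourier method for weak limits of quantum walks \cite{gjs}. Changes of measure were used to bound nonlinear decentralized costs in \cite{grover}.

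\section{Preliminaries}

\subsection{Power Network Model}

\subsubsection*{Bus Dynamics}
We use the model of \cite{jpm17}. Bus $i\in\{1,\dots,n\}$ has phase $\theta_i$ and frequency deviation $\omega_i=\dot\theta_i$, with
\begin{equation}\label{eq:bus}
m_i\dot\omega_i=-d_i\omega_i-(L\theta)_i+x_i+k_{p,i}\dot w_{p,i}.
\end{equation}
Its inverter injects the power $x_i$ and measures $\omega_i+k_{\omega,i}\dot w_{\omega,i}$. The $w_{p,i}$ and $w_{\omega,i}$ are independent standard Brownian motions. The positive parameters $(m_i,d_i,k_{p,i},k_{\omega,i})$ form the \emph{type} of the bus, and types belong to a fixed finite catalog. We omit the index when dealing with a single type. Let $M=\diag(m_i)$ and $D=\diag(d_i)$.

\subsubsection*{Network Dynamics}
The matrix $L$ is the Laplacian of a connected graph with positive weights. The network has \emph{stiffness at most $\Omega$} if $L\preceq\Omega^2M$, that is, if its undamped natural frequencies lie in $[0,\Omega]$. The local condition $2L_{ii}\le\Omega^2m_i$ for all $i$ is sufficient.

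A linear inverter applies $-K_i(s)=-c_i(s)e^{-s\tau_i}$ to its measurement. Here $c_i$ is real rational and proper, and need not be stable. With $K=\diag(K_i)$, the closed loop maps power to frequency through
\[
G(s)=\big(Ms+D+K(s)+L/s\big)^{-1}.
\]
We call the loop stable if $G$ and $G\diag(c_i)$ belong to $H_\infty$. Internal stability implies this, and is equivalent to it when the $c_i$ are stable. We write $\jj$ for the imaginary unit and $\xi$ for the Fourier variable.

\subsubsection*{State-Space Model}
For nonlinear control we take identical buses and a common delay $\tau>0$. Starting from $\theta=\omega=y=0$,
\begin{equation}\label{eq:sde}
\dd\theta=\omega\,\dd t,\qquad m\,\dd\omega=-(d\omega+L\theta)\,\dd t+\dd X+k_p\,\dd w_p,\qquad \dd y=\omega\,\dd t+k_\omega\,\dd w_\omega ,
\end{equation}
where $X_i$ is the energy injected so far at bus $i$. Let $\zeta$ be shared randomness, independent of the noises. A \emph{decentralized policy} $\mu$ gives, for each $i$, a Borel map from $\zeta$ and the continuous path $y_i$ to a continuous path $X_i$. We require that $X_i(0)=0$ and that $X_i(t)$ depend on $y_i$ only through its restriction to $[0,t-\tau]$. Then \eqref{eq:sde} has a unique solution, constructed in steps of length $\tau$. Linear inverters with delay $\tau$ are a special case. No bound is placed on control effort.

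\subsection{Performance Measures}

\subsubsection*{Linear Plug-and-Play Control}
For a stable loop, the inertia-weighted stationary variance $m_i\E[\omega_i^2]$ is
\begin{equation}\label{eq:Ji}
J_i=\frac{m_i}{2\pi}\int_\R[G\Sigma G^*]_{ii}(\jj\xi)\,\dd\xi,\qquad \Sigma=\diag\big(k_{p,i}^2+k_{\omega,i}^2|K_i|^2\big).
\end{equation}
For an unstable loop we set $J_i=\infty$. Let $0\le\Delta\le\tau$. A \emph{design} assigns one controller $c(s)$ to each type and may depend on $(\Omega,\tau,\Delta)$. Its \emph{worst-case cost} is the supremum of $\max_iJ_i$ over all $n$, all assignments of types, all networks of stiffness at most $\Omega$, and all constant delays $\tau_i\in[\tau-\Delta,\tau]$. Let $J^*(\Omega,\tau,\Delta)$ be the infimum of this cost over designs. The case $\Delta=0$ is a known delay. The case $\Delta=\tau$ corresponds to the notion of delay robustness in \cite{jpm17}.

\subsubsection*{General Decentralized Control}
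For $\R^n$-valued processes let $\langle a,b\rangle_T=\frac1{nT}\E\int_0^Ta^\top b\,\dd t$, with norm $\|\cdot\|_T$. The cost of a policy in \eqref{eq:sde} is
\[
\mathcal J(L,\mu)=\liminf_{T\to\infty}m\|\omega\|_T^2 .
\]

\subsubsection*{Benchmarks}
For a given type and $\eta\in[0,1]$ define
\begin{equation}\label{eq:Theta}
\Theta(\eta)=\frac{k_p^2}{d+\sqrt{d^2+\eta^2k_p^2/k_\omega^2}}=\min_{\nu\ge0}\frac{k_p^2+k_\omega^2\nu^2}{2(d+\eta\nu)} .
\end{equation}
The second equality holds because $k_p^2+k_\omega^2\nu^2-2\Theta(\eta)(d+\eta\nu)=k_\omega^2(\nu-\eta\Theta(\eta)/k_\omega^2)^2$. The function $\Theta$ is continuous and decreasing. We write $\Theta_i$ for the function of bus $i$ and $\bar\Theta$ for the maximum over the catalog.

The next lemma is the classical fluctuation-dissipation identity.

\begin{lemma}\label{lem:balance}
If the $c_i$ and the closed loop are stable, then for every $\Theta'\in\R$,
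\[
J_i-\Theta'=\frac{m_i}{2\pi}\int_\R\big[G\big(\Sigma-2\Theta'(D+\re K)\big)G^*\big]_{ii}\,\dd\xi .
\]
\end{lemma}
\begin{proof}
On the imaginary axis, $G+G^*=2G(D+\re K)G^*$. The function $G(s)-M^{-1}/(s+1)$ is bounded, analytic and $O(|s|^{-2})$ in the right half plane, so its integral along the axis vanishes. Hence $\frac1{2\pi}\int(G+G^*)\,\dd\xi=M^{-1}$. Combine this with \eqref{eq:Ji}.
\end{proof}

Zero control, and nonnegative static gains without delay, are stabilizing by passivity. By Lemma~\ref{lem:balance}, zero control gives $J_i\le\bar\Theta(0)$, so
\begin{equation}\label{eq:off}
J^*\le\bar\Theta(0).
\end{equation}
On any network of identical buses, zero control gives exactly $J_i=\Theta(0)$. On such a network without delay, the gain $\nu^*=\Theta(1)/k_\omega^2$ gives exactly $J_i=\Theta(1)$. This is the optimal tuning found in \cite{jpm17}.

\section{Effect of Delay on Linear Plug-and-Play Control}\label{sec:linear}

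Throughout this section we fix a sequence of triples $(\Omega,\tau,\Delta)$ with
\begin{equation}\label{eq:regime}
\Omega\to\infty,\qquad \frac{\pi\Omega\tau}{\log\Omega}\to\rho\in[0,\infty],\qquad \Omega\Delta\to\phi\in[0,\infty].
\end{equation}
All limits are taken along this sequence. In this regime the fast modes are lightly damped. The unit of time does not affect $\rho$ or $\phi$.

\subsection{Band-Limited Prediction}

Both sides of the threshold come from the function $h(s)=\exp(-b\arctan s)$, where $b>0$. For $\re s>0$ we have $2\re\arctan s=\arg(1-|s|^2+2\jj\re s)\in(0,\pi)$, and this increases with $|\im s|$. Therefore
\begin{equation}\label{eq:h}
e^{-\pi b/2}\le|h(s)|\le e^{-b\arctan(\re s)} .
\end{equation}
The function $h$ is analytic across the segment $(-\jj,\jj)$, where $h(\jj x)=e^{-\jj b\artanh x}$. For $|x|>1$ we have $|h(\jj x)|=e^{-\pi b/2}$.

\begin{lemma}\label{lem:predictor}
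Let $\rho<1$ and $\bar\tau=\tau-\Delta/2$. There are $\varepsilon_0>0$ and stable proper real rational functions $f=f_\Omega$ with $f(0)=1$ such that
\[
\sup_{|\xi|\le(1+\varepsilon_0)\Omega}|f(\jj\xi)e^{-\jj\xi\bar\tau}-1|\to0,\qquad \|f\|_\infty^2=o(\Omega).
\]
\end{lemma}
\begin{proof}
Choose $\varepsilon_0$ and $\rho'$ with $(1+2\varepsilon_0)\rho<\rho'<1$, and put $b=(\rho'/\pi)\log\Omega$. Rescale frequency so that $(1+2\varepsilon_0)\Omega$ becomes $1$. The delay becomes $N=(1+2\varepsilon_0)\Omega\bar\tau$, and eventually $N\le\gamma b$ for a fixed $\gamma<1$. Fix $x>0$ with $\arctan x>\gamma x$.

Let $h_1(s)=h(s)/(1+s)\in H_2$ have impulse response $\check h_1$, and let $h_0(s)=\int_0^N\check h_1(t)e^{-st}\dd t$. Cauchy--Schwarz, Parseval's identity on the line $\re s=x$, and \eqref{eq:h} give
\[
\|h_0\|_\infty\le\Big(\int_0^Ne^{2xt}\dd t\Big)^{1/2}\|e^{-xt}\check h_1\|_{L_2}\le\frac{e^{xN-b\arctan x}}{2\sqrt x}\to0 .
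\]
Define
\[
f(s)=e^{Ns}\big(h_1(s)-h_0(s)\big)\cdot\frac{1+s}{(1+s/b)\,h(s)} .
\]
The first factor is in $H_2$ and the second is in $H_\infty$, so $f\in H_2$. On the axis, $fe^{-Ns}=(1-h_0/h_1)/(1+s/b)$. For $b\ge1$ this differs from $1$ by at most $1/b+\sqrt2\|h_0\|_\infty$ on $(-\jj,\jj)$. On the whole axis its modulus is at most
\[
1+be^{\pi b/2}\|h_0\|_\infty=O(\Omega^{\rho'/2}\log\Omega).
\]
Thus $f\in H_\infty$ satisfies both estimates.

As $\iota\downarrow0$, the shifts $f(s+\iota)$ converge to $f$ uniformly on compact parts of $(-\jj,\jj)$. Each shift is continuous on the closed half plane including infinity, and so is a uniform limit of real polynomials in $(1-s)/(1+s)$. Replace $f$ by a sufficiently close approximation of this kind. Finally divide by its value at $0$, which tends to $1$.
\end{proof}

The next lemma is the converse that we need. Above the threshold, a delayed transfer function of bounded energy must average to zero over the low frequencies.

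\begin{lemma}\label{lem:cancel}
Let $\rho>1$. There is $x_0\in(0,1)$ with the following property. If $q=q_\Omega\in e^{-s\tau}H_2$, and both $\int_\R|q(\jj\xi)|^2\dd\xi$ and $\int_{-\Omega}^\Omega|q(\jj\xi)|\dd\xi$ stay bounded, then
\[
\int\chi(\xi/\Omega)\,q(\jj\xi)\,\dd\xi\to0\qquad\text{for every real }\chi\in C_c^\infty(0,x_0).
\]
\end{lemma}
\begin{proof}
Choose $\rho'>1$ and $x_0$ with $\rho'/(1-x_0^2)<\rho$. Put $b=(\rho'/\pi)\log\Omega$ and $N=\Omega\tau$. Then $N\to\infty$, and eventually $b/(1-x_0^2)\le\gamma N$ for a fixed $\gamma<1$. The inverse Fourier transform of $\chi(x)h(\jj x)$ is
\[
\frac1{2\pi}\int\chi(x)\,e^{\jj t(x-(b/t)\artanh x)}\,\dd x .
\]
For $t\ge N$ and $x$ in the support of $\chi$, the phase $x-(b/t)\artanh x$ has derivative at least $1-\gamma$, and its higher derivatives are bounded uniformly in $t$ and $\Omega$. Two integrations by parts bound the integral by $C/t^2$. Hence the Fourier transform $\Psi$ of its restriction to $t\ge N$ tends to zero in both $L_\infty$ and $L_2$.

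Let $\tilde q(s)=\Omega q(\Omega s)$. Then $\int_{-1}^1|\tilde q(\jj x)|\dd x\le C$ and $\int_\R|\tilde q(\jj x)|^2\dd x\le C\Omega$. The impulse response of $h\tilde q$ vanishes before time $N$, and $|h|=1$ on the support of $\chi$. By Parseval's identity,
\[
\int\chi\tilde q\,\dd x=\int h\tilde q\;\overline{\chi h}\,\dd x=\int h\tilde q\,\overline\Psi\,\dd x .
\]
Split the last integral at $|x|=1$. It is at most $C\|\Psi\|_{L_\infty}+C\Omega^{(1-\rho')/2}\|\Psi\|_{L_2}$ in modulus, which tends to zero.
\end{proof}

\subsection{$H_2$-norm Performance of Predictive iDroop}

\begin{theorem}[Predictive iDroop]\label{th:upper}
Assume \eqref{eq:regime} with $\rho<1$ and $\phi<\pi$, and put $\eta=\cos(\phi/2)$. Prescribe any fixed steady-state droop gain $r_i^{-1}\ge0$ for each type. With $f$ from Lemma~\ref{lem:predictor}, let
\begin{equation}\label{eq:design}
c_i(s)=f(s)\,\frac{\nu_is+\delta r_i^{-1}}{s+\delta},\qquad \nu_i=\frac{\eta\,\Theta_i(\eta)}{k_{\omega,i}^2},\qquad\delta=\frac1\Omega .
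\end{equation}
For large $\Omega$ this design stabilizes every network of stiffness at most $\Omega$, for all delays in $[\tau-\Delta,\tau]$. Its worst-case cost is at most $\bar\Theta(\eta)+o(1)$.
\end{theorem}
\begin{proof}
Fix $\Theta'>\bar\Theta(\eta)$. By \eqref{eq:Theta} we can choose $\varepsilon\in(0,\varepsilon_0]$ such that $(1+\varepsilon)\phi<\pi$ and, for all types,
\begin{equation}\label{eq:margin}
k_{p,i}^2+k_{\omega,i}^2\nu_i^2<2\Theta'\big(d_i+\nu_i\cos((1+\varepsilon)\phi/2)\big).
\end{equation}
We split the frequency axis into three ranges. All estimates are uniform in $n$, the network and the delays.

(a) Let $0<|\xi|\le\sqrt\delta$. Then $K_i$ is $1+o(1)$ times the first order factor in \eqref{eq:design}, which is bounded and has nonnegative real part. So $K_i$ is bounded and $\re K_i\ge-o(1)$.

(b) Let $\sqrt\delta\le|\xi|\le(1+\varepsilon)\Omega$. Then $K_i=\nu_ie^{\jj\xi(\bar\tau-\tau_i)}+o(1)$ and $|\xi(\bar\tau-\tau_i)|\le(1+\varepsilon)\phi/2+o(1)$. For large $\Omega$ this gives $\re K_i>0$ and, by \eqref{eq:margin}, $\Sigma\preceq2\Theta'(D+\re K)$.

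In both ranges the Hermitian part of $G^{-1}$ is at least $D/2$, so $\|G\|\le C$.

(c) Let $|\xi|\ge(1+\varepsilon)\Omega$. Then $M-L/\xi^2\succeq(1-(1+\varepsilon)^{-2})M$, while $\|D+K\|=o(\sqrt\Omega)$. Hence $\|G\|\le C/|\xi|$.

The bounds on $\|G\|$ also hold for the matrix $G^{(\lambda)}$ obtained by replacing $K$ with $\lambda K$, where $0\le\lambda\le1$. So $I+\lambda G^{(0)}K$ has the bounded inverse $I-\lambda G^{(\lambda)}K$ on the axis, and by continuity it is invertible at $\xi=0$ too. Both $G^{(0)}$ and $K$ are stable, and $G^{(0)}$ is strictly proper. By the argument principle, the number of right half plane zeros of $\det(I+\lambda G^{(0)}K)$ does not depend on $\lambda$. It is therefore zero, and the loop is stable.

Now apply Lemma~\ref{lem:balance}. Range (a) contributes $O(\sqrt\delta)$. Range (b) contributes a nonpositive amount. Range (c) contributes $O((1+\|f\|_\infty^2)/\Omega)=o(1)$. Thus $J_i\le\Theta'+o(1)$.
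\end{proof}

\subsection{The Optimal Tradeoff}

We now show that no design does better. Consider designs whose worst-case costs $\bar J=\bar J_\Omega$ stay bounded. Fix a type with controller $c$, fix $\tau'\in[\tau-\Delta,\tau]$, and put
\[
K(s)=c(s)e^{-s\tau'},\qquad G_\sigma(s)=\frac1{ms+d+K(s)+m\sigma^2/s}.
\]
For $0<\sigma\le\Omega$, take $n$ buses of this type, all with delay $\tau'$, and let $L=m\sigma^2(I-\one\one^\top/n)$. The closed loop splits into one copy of $G_0$ and $n-1$ copies of $G_\sigma$. Hence $G_\sigma$ and $cG_\sigma$ are in $H_\infty$ for $0\le\sigma\le\Omega$. Letting $n\to\infty$ gives
\begin{equation}\label{eq:mode}
\frac m\pi\int_0^\infty(k_p^2+k_\omega^2|K|^2)\,|G_\sigma|^2\,\dd\xi\le\bar J,\qquad0<\sigma\le\Omega .
\end{equation}
We ignore the finitely many frequencies at which $c$ has a pole. At any other $\xi>0$,
\begin{equation}\label{eq:zt}
G_\sigma(\jj\xi)=\frac1{z+\jj t},\qquad z=d+K(\jj\xi),\qquad t=\frac{m(\xi^2-\sigma^2)}\xi ,
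\end{equation}
and stability implies $z+\jj t\ne0$ for all $\sigma\in[0,\Omega]$.

We know nothing about the size of $K$ or about how fast it varies with $\xi$. We therefore fix $\xi$ and average over the network parameter $\sigma$. Let $I$ and $I'$ be compact intervals of positive length in $(0,1)$, with $I$ in the interior of $I'$. Define
\[
W(\xi)=\frac m\pi(k_p^2+k_\omega^2|K(\jj\xi)|^2)\int_{\Omega I'}|G_\sigma(\jj\xi)|^2\dd\sigma .
\]
By \eqref{eq:mode} and Fubini's theorem,
\begin{equation}\label{eq:avg}
\frac1\Omega\int_{\Omega I}W(\xi)\,\dd\xi\le|I'|\,\bar J .
\end{equation}

\begin{lemma}\label{lem:density}
For each sufficiently large constant $B$, the following hold for large $\Omega$, uniformly in $\xi\in\Omega I$ and $\tau'$.
\begin{enumerate}[(i)]
\item If $|K|>B$, then $W\ge\Theta(0)$.
\item If $|K|\le B$, then $\re z\ne0$ and $W\ge(1-o(1))\dfrac{k_p^2+k_\omega^2|K|^2}{2|\re z|}$.
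\end{enumerate}
\end{lemma}
\begin{proof}
Changing variable from $\sigma$ to $t$ gives
\[
W=\frac{k_p^2+k_\omega^2|K|^2}{2\pi}\int\frac\xi\sigma\,\frac{\dd t}{|z+\jj t|^2}.
\]
The range of integration contains $[-c_1\Omega,c_1\Omega]$ for a fixed $c_1>0$, and $\xi/\sigma\ge\min I$.

If $|K|>B\ge d$, restrict to $|t|\le\min(|K|,c_1\Omega)$, where $|z+\jj t|\le3|K|$. Then $W\ge k_\omega^2(\min I)\min(B,c_1\Omega)/(9\pi)$, which proves (i).

If $|K|\le B$, the value $t=-\im z$ lies in the range, so $\re z\ne0$ by stability. On $|t|\le\sqrt\Omega$ we have $\xi/\sigma=1+o(1)$, and
\[
\int_{|t|\le\sqrt\Omega}\frac{\dd t}{|z+\jj t|^2}\ge\frac2{|\re z|}\arctan\frac{\sqrt\Omega-B}{B+d}.
\]
This proves (ii).
\end{proof}

To use causality we need an average of the complex responses themselves. Averaging $\sigma$ against the arcsine law gives inequalities that hold for gains of any size.

\begin{lemma}\label{lem:arcsine}
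Let $t_+,t_->0$ and $t=t_+\cos^2\vartheta-t_-\sin^2\vartheta$, and let $\langle\cdot\rangle$ denote the mean over $\vartheta\in[0,\pi/2]$. Suppose that $z+\jj t$ never vanishes, and put $g=\langle(z+\jj t)^{-1}\rangle$. Then
\begin{equation}\label{eq:arc}
\re(zg)\ge0,\qquad|g|\le2|z|\,\langle|z+\jj t|^{-2}\rangle .
\end{equation}
Moreover, $\sqrt{t_+t_-}\,g=\sign(\re z)+o(1)$, uniformly as $|z|/\min(t_+,t_-)\to0$ with $\re z\neq0$.
\end{lemma}
\begin{proof}
Replacing $z$ by $-\bar z$ replaces $g$ by $-\bar g$, and the case $\re z=0$ of \eqref{eq:arc} follows by continuity. So let $\re z>0$. The substitution $u=\tan\vartheta$ gives
\[
g=(z+\jj t_+)^{-1/2}(z-\jj t_-)^{-1/2},
\]
with principal roots. This proves the last claim.

Let $\alpha=\arg z$ and $\beta=-\arg g$. Since
\[
-\pi/2<\arg(z-\jj t_-)<\alpha<\arg(z+\jj t_+)<\pi/2,
\]
we have $|\beta-\alpha/2|<\pi/4$. Hence $|\alpha-\beta|<\pi/2$, which is the first inequality. Also $\cos\beta\ge\cos(\pi/4+|\alpha|/2)\ge\frac12\cos\alpha$. The second inequality follows from this and from $|g|\cos\beta=\re g=|z|\cos\alpha\,\langle|z+\jj t|^{-2}\rangle$.
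\end{proof}

We can now identify the optimal cost.

\begin{theorem}[Optimal tradeoff]\label{th:tradeoff}
For a fixed finite catalog of types, under \eqref{eq:regime},
\[
J^*(\Omega,\tau,\Delta)\to
\begin{cases}
\bar\Theta(\cos(\phi/2)),&\text{if }\rho<1\text{ and }\phi<\pi,\\
\bar\Theta(0),&\text{if }\rho>1\text{ or }\phi\ge\pi .
\end{cases}
\]
\end{theorem}
\begin{proof}
The upper bounds are Theorem~\ref{th:upper} and \eqref{eq:off}. For the lower bounds, choose designs with $\bar J\le J^*+1/\Omega$ and fix a type. It suffices to prove
\begin{align}
\liminf\bar J&\ge\Theta\big(\cos(\min(\phi,\pi)/2)\big)&&\text{for every }\rho,\label{eq:low1}\\
\liminf\bar J&\ge\Theta(0)&&\text{for }\rho>1.\label{eq:low2}
\end{align}

\emph{Proof of \eqref{eq:low1}.} Let $\Delta'=\min(\Delta,\pi/\Omega)$ and $a=\min I$. We use subscripts $1$ and $2$ for the delays $\tau$ and $\tau-\Delta'$. Let $\xi\in\Omega I$ and suppose that $|c(\jj\xi)|\le B$. By Lemma~\ref{lem:density}(ii), $\re z$ vanishes at no intermediate delay, so $\re z_1$ and $\re z_2$ have the same sign. Thus
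\[
|\re z_1|+|\re z_2|=|\re(z_1+z_2)|\le2d+2|c|\cos(\xi\Delta'/2).
\]
The inequality between arithmetic and harmonic means, together with \eqref{eq:Theta}, gives
\[
\frac{W_1+W_2}2\ge(1-o(1))\frac{k_p^2+k_\omega^2|c|^2}{|\re z_1|+|\re z_2|}\ge(1-o(1))\,\Theta\big(\cos(a\Omega\Delta'/2)\big).
\]
If $|c|>B$, the same lower bound on $(W_1+W_2)/2$ follows from Lemma~\ref{lem:density}(i). By \eqref{eq:avg},
\[
\liminf\bar J\ge\frac{|I|}{|I'|}\,\Theta\big(\cos(a\min(\phi,\pi)/2)\big).
\]
Shrink $I'$ to $I$, and then let $a\uparrow1$.

\emph{Proof of \eqref{eq:low2}.} Take $\tau'=\tau$ and define $q(s)=\langle K(s)G_{\Omega\sin\vartheta}(s)\rangle$. By \eqref{eq:mode}, the functions $cG_\sigma\in H_\infty$ are uniformly bounded in $L_2$ on the axis, and hence in $H_2$. So $q\in e^{-s\tau}H_2$, with bounded norm.

For $0<\xi<\Omega$, \eqref{eq:zt} shows that $q(\jj\xi)=Kg$, where $g$ is as in Lemma~\ref{lem:arcsine} with $t_+=m\xi$ and $t_-=m(\Omega^2-\xi^2)/\xi$. By \eqref{eq:arc},
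\[
|q|\le2|K||d+K|\,\langle|G_{\Omega\sin\vartheta}|^2\rangle\le C(k_p^2+k_\omega^2|K|^2)\,\langle|G_{\Omega\sin\vartheta}|^2\rangle .
\]
With \eqref{eq:mode} and conjugate symmetry this yields $\int_{-\Omega}^\Omega|q|\,\dd\xi\le C$. So Lemma~\ref{lem:cancel} applies to $q$.

Choose $I\subset(0,x_0)$ and put $\kappa(\xi)=m\sqrt{\Omega^2-\xi^2}\,q(\jj\xi)$. We claim that, uniformly on $\Omega I$,
\begin{equation}\label{eq:point}
W\ge\Theta(0)\Big(1-\frac{\re\kappa}d-\frac{|\kappa|}B\Big)-o(1).
\end{equation}
If $|K|>B$, then $\re q=\re(zg)-d\re g\ge-d|q|/B$. The bracket is then at most $1$, and Lemma~\ref{lem:density}(i) gives the claim. If $|K|\le B$, Lemma~\ref{lem:arcsine} gives $\kappa=\sign(\re z)K+o(1)$. In particular $\kappa$ is bounded and $|\re z|\le d+\re\kappa+o(1)$. The claim now follows from Lemma~\ref{lem:density}(ii) and the tangent inequality $k_p^2/(2x)\ge\Theta(0)(2-x/d)$ for $x>0$.

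Let $\chi$ be smooth and supported in $I$, with $0\le\chi\le1$. Multiply \eqref{eq:point} by $\chi(\xi/\Omega)/\Omega$ and integrate. The term with $\re\kappa$ tends to zero by Lemma~\ref{lem:cancel}, applied to the test function $m\sqrt{1-x^2}\,\chi(x)$. The term with $|\kappa|$ is at most $C/B$, where $C$ does not depend on $B$. By \eqref{eq:avg},
\[
|I'|\liminf\bar J\ge\Theta(0)\int\chi-C/B .
\]
Let $B\to\infty$, let $\int\chi\uparrow|I|$, and shrink $I'$ to $I$.
\end{proof}

Theorem~\ref{th:tradeoff} separates two effects of delay. Uncertainty degrades performance gradually, since $\Theta(\eta)$ is $\Theta(1)$ with $k_\omega$ replaced by $k_\omega/\eta$. The length of the delay has no effect in the limit until it reaches $\log\Omega/(\pi\Omega)$, and beyond that point it removes the whole benefit of control. The constant has a simple origin. Prediction over the band requires a gain of about $e^{\pi\Omega\tau/2}$ outside it, and the network tolerates out-of-band noise gains up to about $\sqrt\Omega$.

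\begin{remark}
Taking $\Delta=\tau$ answers, in the limit \eqref{eq:regime}, the question raised in \cite{jpm17}. Guaranteeing performance for all delays up to $\phi/\Omega$ costs exactly $\bar\Theta(\cos(\phi/2))$ if $\phi<\pi$. For $\phi\ge\pi$, no LTI design guarantees a nonvanishing improvement. A known delay can be longer by an unbounded factor. For comparison, the delay margin computed in \cite{jpm17} for a static gain $\nu>d$ is less than $\pi/\Omega$ when the largest natural frequency is $\Omega$.
\end{remark}

\section{Effect of Delay on General Decentralized Control}

The lower bounds above use linearity, and they use the designer's ignorance of the network. We now remove both assumptions. Throughout this section the buses are identical, $\tau>0$ is fixed, and $\beta=\tau/5$.

We build a network in which almost all disturbance energy travels at the largest speed at which any signal can travel. A warning sent by one inverter to another then arrives after the disturbance that it describes. The cone of influence is only approximate, and the common frequency mode reaches every bus at once. We must therefore show that these two channels carry too little information to help.

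\subsection{A Network with Sharp Wave Fronts}

For a $C^1$ kernel $H$ on $[0,\infty)$ and a continuous path $F$ with $F(0)=0$, write
\[
(H*\dd F)(t)=H(0)F(t)+\int_0^t\dot H(t-t')F(t')\,\dd t' .
\]
For Brownian $F$ this is the usual stochastic convolution.

\begin{lemma}\label{lem:cone}
Fix $\varepsilon>0$. There are $C$ and $v_0\geq1$, depending only on $\varepsilon$, $\tau$ and the bus type, such that for all $v\ge v_0$ and $n\ge2$ there exist a connected Laplacian $L$ and a smooth symmetric $n\times n$ kernel $H$ with the following properties.
\begin{enumerate}[(i)]
\item $H_{ij}(t)=0$ for $t\le|i-j|/v-2\beta$, and $\sum_j\int_0^\infty|H_{ij}|\,\dd t\le Cv^2$ for all $i$.
\item The response of \eqref{eq:sde} to any total input $F=X+k_pw_p$ has the form
\[
\omega=H*\dd F+u\one+\omega^{\mathrm e}.
\]
Here $u$ is a scalar $C^1$ path that depends causally on $\omega$, with $u(0)=0$. On every interval $[0,T]$,
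\[
n\int(u^2+\dot u^2)\le Cv^4\int|\omega|^2,\qquad\int|\omega^{\mathrm e}|^2\le v^{-10}\int|\omega|^2 .
\]
\item $\frac{mk_p^2}n\sum_{i,j}\int_0^\infty H_{ij}^2\,\dd t\le4\Theta(0)$, and for each fixed $v\ge v_0$,
\[
\liminf_{n\to\infty}\frac{mk_p^2}n\sum_{i\ne j}\int_{t\ge0,\;|t-|i-j|/v|\le\beta}H_{ij}(t)^2\,\dd t\ge\Theta(0)-\varepsilon .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Dispersion relation.} For a $2\pi$-periodic function $A(k)$, let $A_r$, $r\in\Z$, denote its Fourier coefficients. Let $s_l$ be the $l$th Fej\'er mean of the function $|k|$ on $[-\pi,\pi]$. Then $0\le s_l\le\pi$, $|s_l'|\le1$, and $s_l'(k)\to\sign k$ for $0<|k|<\pi$. Its coefficients with $r\neq0$ are nonpositive, since those of $|k|$ are. Put $\psi=(l^2+1+2ls_l)^{1/2}$. Then $|\psi'|<1$ everywhere, and $|\psi'|\to1$ almost everywhere as $l\to\infty$. We choose $l$ in the last step, independently of $v$ and $n$. Constants may depend on $l$.

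With $\alpha=d/(2m)$ and $v\ge1$, define
\[
\Lambda(k)=m\big(\alpha^2+v^2\psi(k)^2\big),\qquad\Gamma(k,t)=e^{-\alpha t}\,\frac{\sin(v\psi(k)t)}{mv\psi(k)} .
\]
Thus $\Gamma(k,\cdot)$ is the impulse response of $1/(ms^2+ds+\Lambda(k))$, and $\int_0^\infty\dot\Gamma(k,t)^2\dd t=1/(2md)$ for every $k$. On some strip $|\im k|\le a$, the function $\psi$ is analytic and nonzero, with $|\psi'|\le1$. On that strip $|\im\psi|\le a$. Estimating the Fourier integral on the lines $\im k=0$ and $\im k=\pm a$ gives
\begin{equation}\label{eq:decay}
|\partial_t^p\Gamma_r(t)|\le Cv\,e^{-\alpha t}e^{-a(|r|-vt)_+},\qquad p=0,1,2 .
\end{equation}

\emph{The network.} For an even summable sequence $A_r$, define the $n\times n$ matrix
\[
[A]_{ij}=\sum_{p\in\Z}\big(A_{i-j+2np}+A_{i+j-1+2np}\big).
\]
This is convolution with reflecting boundaries. The matrix is symmetric. Its eigenvectors are $(\cos k(i-\frac12))_i$, with eigenvalues $A(k)$, for $k=0,\pi/n,\dots,(n-1)\pi/n$. In particular $[A][A']=[AA']$ and $\|[A]\|\le\sum_r|A_r|$. Every index in the sum for $[A]_{ij}$ has modulus at least $|i-j|$. Set
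\[
L=[\Lambda]-\Lambda(0)\one\one^\top/n .
\]
Its rows sum to zero and its off-diagonal entries are negative, so it is a connected Laplacian.

Let $\bar\omega=\one^\top\omega/n$. Treating the rank-one term of $L$ as an input gives
\[
\omega=[\dot\Gamma]*\dd F+u\one,\qquad u(t)=\Lambda(0)\int_0^t\Gamma(0,t-t')\,\bar\omega(t')\,\dd t' .
\]
The kernel $\Lambda(0)\Gamma(0,\cdot)$ and its derivative have $L_1$ norms at most $Cv^2$, and $n\bar\omega^2\le|\omega|^2$. This proves the bound on $u$ and $\dot u$.

\emph{Truncation.} Let $\chi$ be smooth, equal to $0$ on $(-\infty,\beta]$ and to $1$ on $[2\beta,\infty)$. Put
\[
R_r(t)=\Gamma_r(t)\,\chi(|r|/v-t),\qquad H=[\dot\Gamma-\dot R].
\]
Property (i) follows from this definition and \eqref{eq:decay}.

We have $\Gamma_r(0)=0$ for all $r$, and $\dot\Gamma_r(0)=0$ for $r\ne0$. So $R$ and $\dot R$ vanish at $t=0$. Let $E=[m\ddot R+d\dot R+\Lambda R]$. Taking Laplace transforms shows that $[\dot R]=E*[\dot\Gamma]$. Therefore
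\[
\omega^{\mathrm e}:=[\dot R]*\dd F=E*(\omega-u\one).
\]
By \eqref{eq:decay} and $\sum_r|\Lambda_r|\le Cv^2$, we have $\int_0^\infty\|E\|\,\dd t\le Cv^3e^{-a\beta v}$. This proves (ii) for large $v_0$. It also proves the first part of (iii), because $H=[\dot\Gamma]-E*[\dot\Gamma]$ and $\frac{mk_p^2}n\sum_{i,j}\int[\dot\Gamma]_{ij}^2=\Theta(0)$.

\emph{Concentration at the front.} Let $S_t=\{r\ne0:|t-|r|/v|\le\beta\}$. Fix $v$. For $r\in S_t$ we have $\dot R_r(t)=0$, so $H_{i,i-r}(t)\to\dot\Gamma_r(t)$ as $n\to\infty$, uniformly over $\sqrt n\le i\le n-\sqrt n$. By Fatou's lemma and Parseval's identity, the lower limit in (iii) is at least
\begin{equation}\label{eq:defect}
\Theta(0)-mk_p^2\int_0^\infty\sum_{r\notin S_t}\dot\Gamma_r(t)^2\,\dd t .
\end{equation}

Fix $t>0$, and let $A(k)=e^{\jj vt\psi(k)}$. As $\psi$ is even, $me^{\alpha t}\dot\Gamma_r(t)$ equals $\re A_r$ up to an error of $\ell_2$ norm at most $\alpha/v$. The numbers $|A_r|^2$ form a probability distribution on $\Z$, and for real $x$,
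\[
\sum_r|A_r|^2e^{\jj xr/v}=\frac1{2\pi}\int_{-\pi}^\pi e^{\jj vt(\psi(k+x/v)-\psi(k))}\dd k\;\xrightarrow[v\to\infty]{}\;\frac1{2\pi}\int_{-\pi}^\pi e^{\jj xt\psi'(k)}\dd k .
\]
So $r/v$ converges in law to $t\psi'(k)$, with $k$ uniform on $[-\pi,\pi]$. By the portmanteau theorem and the reverse Fatou lemma, the upper limit as $v\to\infty$ of the integral in \eqref{eq:defect} is at most
\[
\frac1{m^2}\int_0^\infty e^{-2\alpha t}\,\Pr\big[\psi'(k)=0\text{ or }t(1-|\psi'(k)|)\ge\beta\big]\,\dd t .
\]
This tends to zero as $l\to\infty$. Choose first $l$ and then $v_0$ sufficiently large.
\end{proof}

\subsection{Performance of Arbitrary Decentralized Policies}

\begin{theorem}[Delay barrier]\label{th:nogo}
Consider identical buses with any positive parameters, and any $\tau>0$. For every $\varepsilon>0$ there is a finite connected network $L$ on which every decentralized policy satisfies $\mathcal J(L,\mu)\ge\Theta(0)-\varepsilon$. Consequently, with no restriction on size or stiffness,
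\[
\sup_{n,L}\,\inf_\mu\mathcal J(L,\mu)=\Theta(0)=\frac{k_p^2}{2d},
\]
which is the cost of zero control.
\end{theorem}
\begin{proof}
Take $L$ and $H$ from Lemma~\ref{lem:cone}. Fix a policy and a horizon $T\ge1$ with $m\|\omega\|_T^2\le\Theta(0)$. Other horizons need no estimate. Below, $C$ does not depend on $v$, $n$, $T$ or the policy. The constant $C_v$ may depend on $v$, but not on the other three.

The right-moving and left-moving fronts of the disturbance response are
\[
Z_i^\pm(t)=k_p\sum_{j:\,\pm(i-j)>0}\int_0^tH_{ij}(t-t')\,1_{\{|t-t'-|i-j|/v|\le\beta\}}\,\dd w_{p,j}(t') .
\]
Let $Z=Z^++Z^-$. By the It\^o isometry and Lemma~\ref{lem:cone}(iii),
\begin{equation}\label{eq:iso}
\langle k_pH*\dd w_p,Z\rangle_T=\|Z\|_T^2\le\|k_pH*\dd w_p\|_T^2\le C .
\end{equation}
We show that the rest of $\omega$ is almost orthogonal to $Z$.

\emph{Step 1: Quantizing the common mode.} Put $\delta=v^{-7}$. Let $\mathcal C$ be the countable set of functions $\gamma$ on $[0,T]$ that take a constant value $\gamma_k\in\delta\Z$ on each interval $[k\delta,(k+1)\delta)$. The weights $p(\gamma)=\prod_k\frac13\,2^{-|\gamma_k|/\delta}$ sum to one. Define the adapted random element $\hat u\in\mathcal C$ by $\hat u_k=\delta\lfloor u(k\delta)/\delta\rfloor$. We have
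\[
\int(u-\hat u)^2\le2\delta^2T+2\delta^2\int\dot u^2,\qquad\sum_k|u(k\delta)|\le\frac1\delta\int|u|+\int|\dot u| .
\]
For $\gamma\in\mathcal C$ put
\[
z_\gamma=H*\dd X+\gamma\one,\qquad b_\gamma=\omega-k_pH*\dd w_p-z_\gamma .
\]
Write $z=z_{\hat u}$ and $b=b_{\hat u}=\omega^{\mathrm e}+(u-\hat u)\one$. Lemma~\ref{lem:cone}(ii) and \eqref{eq:iso} give
\begin{equation}\label{eq:quant}
\|b\|_T\le Cv^{-5},\qquad\|z\|_T\le C,\qquad\E[-\log p(\hat u)]\le C_vT .
\end{equation}
Note that the last bound does not grow with $n$.

\emph{Step 2: Comparison systems with an exact cone.} Let $P$ be the law of $(\zeta,w_p,y)$ on $[0,T]$. For a deterministic $\gamma\in\mathcal C$, let $P_\gamma$ be the law obtained by running the same policy with the measurement
\[
\dd y=(k_pH*\dd w_p+z_\gamma)\,\dd t+k_\omega\,\dd w_\omega .
\]
This system is also solved in steps of length $\tau$. In this system, let $\mathcal F_s$, for $s\in\R$, be generated by $\zeta$ and by the noises of each bus $j$ up to time $s+j/v$. We claim that
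\begin{equation}\label{eq:adapt}
y_i(t)\text{ is }\mathcal F_{t-i/v+2\beta}\text{-measurable},\qquad z_{\gamma,i}(t)\text{ is }\mathcal F_{t-i/v-\beta}\text{-measurable}.
\end{equation}
By Lemma~\ref{lem:cone}(i), the output of $H$ at $(i,t)$ depends only on inputs at points $(j,t')$ with $t'\le t$ and $t'-j/v\le t-i/v+2\beta$. Suppose that the claim about $y$ holds up to time $t_0$, as it does for $t_0=0$. Since $\tau=5\beta$, the variable $X_j(t')$ is then $\mathcal F_{t'-j/v-3\beta}$-measurable for $t'\le t_0+\tau$. Both claims follow up to time $t_0+\tau$, and induction proves \eqref{eq:adapt}.

The front $Z_i^+(t)$ uses only increments $\dd w_{p,j}(t')$ with $t'-j/v\ge t-i/v-\beta$. By \eqref{eq:adapt}, $z_{\gamma,i}(t)$ is known in the filtration $\mathcal F$ before any of these increments occur. The paths of $z_\gamma$ are bounded, so the stochastic Fubini theorem gives
\[
\int_0^Tz_\gamma^\top Z^+\dd t=\sum_j\int_0^T(\mathcal B^*z_\gamma)_j\,\dd w_{p,j},
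\]
where $\mathcal B$ is the convolution operator that defines $Z^+$. The integrand $(\mathcal B^*z_\gamma)_j(t')$ is $\mathcal F_{t'-j/v}$-measurable. The right side is therefore the terminal value of a continuous local $\mathcal F$-martingale. By Lemma~\ref{lem:cone}(i) and Schur's test, $\|\mathcal B\|\le Cv^2$. Hence its quadratic variation is at most $2C_1v^4\int|z_\gamma|^2$ for a constant $C_1$. The exponential supermartingale inequality gives, for every real $\lambda$,
\begin{equation}\label{eq:super}
\E_{P_\gamma}e^{Y_\gamma}\le1,\qquad Y_\gamma=\lambda\int_0^Tz_\gamma^\top Z^+\dd t-C_1\lambda^2v^4\int_0^T|z_\gamma|^2\dd t .
\end{equation}

\emph{Step 3: Return to the true system.} We use Girsanov's theorem in the following form \cite[Ch.~7]{ls}. Let $\dd y=A_t(y)\dd t+k_\omega\dd w$, where the nonanticipative drift $A$ is square integrable along every continuous path. Then the law of $y$ is equivalent to that of $k_\omega w$, with log density $k_\omega^{-2}(\int A^\top\dd y-\frac12\int|A|^2\dd t)$. Conditionally on $(\zeta,w_p)$, both of our systems have this form. Thus, under $P$,
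\[
\ell_\gamma:=\log\frac{\dd P_\gamma}{\dd P}=-\frac1{k_\omega}\int_0^Tb_\gamma^\top\dd w_\omega-\frac1{2k_\omega^2}\int_0^T|b_\gamma|^2\dd t .
\]
The variable $Y_\gamma$ is a function of $(\zeta,w_p,y)$, so \eqref{eq:super} implies $\E\sum_\gamma p(\gamma)e^{Y_\gamma+\ell_\gamma}\le1$. Keep only the term $\gamma=\hat u$ and apply Jensen's inequality:
\[
\E\big[Y_{\hat u}+\ell_{\hat u}+\log p(\hat u)\big]\le0 .
\]
Since $\hat u$ is an adapted step function, the stochastic integral in $\ell_{\hat u}$ is the It\^o integral of $b$. It has mean zero by \eqref{eq:quant}. Dividing by $nT$ and using \eqref{eq:quant} again, we obtain
\[
\lambda\langle z,Z^+\rangle_T\le C\lambda^2v^4+Cv^{-10}+C_v/n .
\]
The choices $\lambda=\pm v^{-5}$ give $|\langle z,Z^+\rangle_T|\le C/v+C_v/n$. Reversing the numbering of the buses gives the same bound for $Z^-$.

\emph{Step 4: Conclusion.} We have $\omega=k_pH*\dd w_p+z+b$. By \eqref{eq:iso}, \eqref{eq:quant} and Step~3,
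\[
\|\omega\|_T^2\ge2\langle\omega,Z\rangle_T-\|Z\|_T^2\ge\|Z\|_T^2-C/v-C_v/n .
\]
As $T\to\infty$, $m\|Z\|_T^2$ converges to the quantity under the lower limit in Lemma~\ref{lem:cone}(iii). Choosing first $v$ and then $n$ large gives $\mathcal J(L,\mu)\ge\Theta(0)-2\varepsilon$ for all policies. Since $\varepsilon$ is arbitrary and zero control costs $\Theta(0)$ on every network, the theorem follows.
\end{proof}

Without delay, local droop control achieves $\Theta(1)<\Theta(0)$ on every network of identical buses. The best worst-case performance of decentralized control is therefore discontinuous at $\tau=0$. This holds for every $k_\omega>0$, however small.

\begin{remark}
A centralized controller has no such discontinuity, as the standard predictor argument \cite{kleinman} shows. In the coordinates $(\sigma\theta,\omega)$, a mode of natural frequency $\sigma$ has drift matrix $\left[\begin{smallmatrix}0&\sigma\\-\sigma&-d/m\end{smallmatrix}\right]$, which generates contractions. The matrix $(\Theta(1)/m)I$ solves its stationary Kalman filter Riccati equation, and so bounds the error covariance started from zero. (Similar explicit solutions for lossless networks appear in \cite{lp}.) The error in predicting the modal frequency a time $\tau$ ahead thus has variance at most $\Theta(1)/m+k_p^2\tau/m^2$. A controller that receives all delayed measurements can choose $X$ to keep this prediction at zero. Its cost is at most $\Theta(1)+k_p^2\tau/m$ on every network. For small $\tau$, the worst-case loss from decentralization is then at least a factor close to
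\[
\frac{\Theta(0)}{\Theta(1)}=\frac12\Big(1+\sqrt{1+k_p^2/(d^2k_\omega^2)}\Big).
\]
This factor is unbounded when power disturbances dominate measurement noise.
\end{remark}

\section{Conclusions and Future Works}

In the worst case over swing networks, the conflict between variance reduction and delay observed in \cite{jpm17} is a property of decentralized control. For LTI plug-and-play designs in the stiff limit, the optimal cost is governed by the two numbers $\Omega\Delta$ and $\pi\Omega\tau/\log\Omega$, and iDroop with a predictor attains it below the thresholds. For identical buses and unrestricted stiffness, no decentralized policy can guarantee any improvement under a positive delay.

Several questions remain. Theorem~\ref{th:tradeoff} does not decide the critical case $\rho=1$, $\phi<\pi$. It also gives no error bound at finite $\Omega$, which matters because the logarithm grows slowly. Near the threshold the predictor has a large out-of-band gain, so actuator limits deserve a separate study. The networks in Theorem~\ref{th:nogo} are large, stiff and specially weighted. We do not know how stiff a network must be, as a function of $\tau$, to defeat nonlinear controllers that know it.

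\end{document}
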